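# Optimal Learning from Label Proportions with Nearly Identically Distributed Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP) with i.i.d. examples, regret can be bounded in terms of the number of bags alone, whatever their size $k$. We determine how far this guarantee extends when each bag has its own distribution, within $\chi^2$-divergence $\varepsilon^2$ of the population. For target regret $\beta$, it survives up to $k\asymp\beta/\varepsilon^2$ and no further. Past this size, the target is unattainable if $\beta\ll\varepsilon$. If $\beta\gg\varepsilon$, it takes $(1/\beta)^{\Theta(k\varepsilon^2/\beta)}$ bags, and a new high-order estimator achieves this. We obtain the minimax regret up to constants for general binary losses, together with the matching fast rate. With $c$ classes, the exponent gains a factor $\min\{\sqrt c,\,k\varepsilon^2/\beta\}$, again with matching bounds.

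## 1 Introduction

In LLP, training examples arrive in groups called *bags*. The learner sees every feature vector but only the label counts of each bag, and it is judged on individual examples. A leading application is conversion prediction in online advertising, where privacy rules allow conversions to be reported only in aggregate.

Applebaum, Dick, Gentile, Kaplan and Koren (2025) proved that, for general losses, $m$ bags of any size $k$ give regret of order $\sqrt{\log|\mathcal H|/m}$. With bounded losses and full class histograms, their leading term does not depend on the number of classes either. Their main interest is in very large bags, such as whole ad campaigns.

These theorems assume that all bags come from one distribution, while campaigns are at best approximately alike. The issue surfaces in their Criteo experiment, where the click rate moves over time and the label marginal had to be re-estimated on every chunk of data. We ask how far the bag-size-free guarantee can be extended to bags that differ slightly, and what learning costs beyond that point.

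**Related work.** The i.i.d. theory was developed by Busa-Fekete et al. (2023; 2025), Li et al. (2024) and Applebaum et al. (2025). It is the case $\varepsilon=0$ of our model. Scott and Zhang (2020) and Ma et al. (2026) let bags differ, but require a conditional law that all bags share exactly. It is classical that differences between groups bias aggregate correlations (Robinson, 1950), and that group size amplifies the bias (Steel and Holt, 1996). The closest minimax result we know is that of Kotekal (2024), on estimating a Gaussian variance in the presence of bounded unknown means. Appendix A gives a fuller comparison and the origins of our tools.

**Contributions.** The relevant parameter is $\tau=k\varepsilon^2$.

1. If the bag distributions are $\varepsilon$-close to the population on average, the minimax regret is $\sqrt{\log|\mathcal H|/m}+\tau$, capped at a constant. A version of the estimator of Applebaum et al. attains it (Theorem 3.3).
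2. If every bag distribution is $\varepsilon$-close, that estimator can be improved, but only slowly. For $\log|\mathcal H|\le\sqrt m$ and $\tau\le\log m$, the minimax regret is of order
$$\sqrt{\frac{\log|\mathcal H|}{m}}+\min\{\varepsilon,\tau\}+\frac{\tau}{\log m}\,\log\frac{e\log m}{\tau}.$$
This is our main result (Theorem 3.6). For any fixed $\varepsilon>0$, the number of bags needed to reach a small fixed regret grows at least exponentially with $k$.
3. With full histograms, the number of classes enters the exponent of the sample complexity. We determine that exponent up to constants (Theorem 3.8).

## 2 Preliminaries and Notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, let $\mathcal H$ be a finite hypothesis class, and let $\ell$ be a loss. Write $\mathcal L(h)=\mathbb E[\ell(h(x),y)]$ and $\mathrm{Reg}(h)=\mathcal L(h)-\min_{h'\in\mathcal H}\mathcal L(h')$. A learner outputs some $\hat h\in\mathcal H$.

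In the binary case, $\mathcal Y=\{0,1\}$, hypotheses take values in $[0,1]$, and $\eta(x)=\mathbb E[y\mid x]$. Every binary loss has the form $\ell(a,y)=f_1(a)+yf_2(a)$.

We write $\|\cdot\|$ for the $L^2$ norm, under $\mathcal D$ unless stated otherwise, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $k\ge2$, $\varepsilon\le1$ and $\delta\le1/2$.

The median of means (MoM) splits $m\ge C\log(1/\delta)$ i.i.d. copies of a variable $V$ into $\lceil8\log(1/\delta)\rceil$ equal blocks and returns the median of the block means. For any decomposition $V=V_1+V_2$, with probability at least $1-\delta$,
$$|\mathrm{MoM}-\mathbb EV|\le C\Big(\sqrt{\mathrm{Var}(V_1)\log(1/\delta)/m}+\mathbb E|V_2|\Big).\tag{1}$$
Indeed, each block mean satisfies this bound with probability at least $3/4$, by the inequalities of Chebyshev and Markov. Hoeffding's inequality then handles the median.

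### 2.1 Our LLP problem

A *bag model* is a family of distributions $\mathcal D_\omega$ indexed by a hidden random *campaign* $\omega$. To generate a bag, draw $\omega$, draw $k$ i.i.d. examples from $\mathcal D_\omega$, and reveal their features and their label histogram. The learner receives $m$ independent bags. Regret is measured under the population $\mathcal D=\mathbb E[\mathcal D_\omega]$, which is also the law of each training example.

Let $\mathbb E_\omega$ denote expectation given $\omega$, and let $\chi_\omega=\|d\mathcal D_\omega/d\mathcal D-1\|$. By Cauchy–Schwarz,
$$|\mathbb E_\omega F-\mathbb EF|\le\chi_\omega\|F\|.\tag{2}$$
The model is *$\varepsilon$-homogeneous on average* if $\mathbb E\chi_\omega^2\le\varepsilon^2$. It is *uniformly $\varepsilon$-homogeneous* if $\chi_\omega\le\varepsilon$ almost surely. The learner knows $\varepsilon$, and we set $\tau=k\varepsilon^2$.

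We say that a family of binary bag models has **minimax rate $\rho$** if the following four statements hold.

*Upper bounds.* Let $M=m/\log(|\mathcal H|/\delta)\ge2$. There are learners that, on every model in the family, achieve the following with probability at least $1-\delta$.

- **(U1)** $\mathrm{Reg}(\hat h)\le C\sigma\rho(M)$ for any loss, given a bound $\sigma\ge\|f_i\circ h-f_i\circ h'\|$ valid for $i=1,2$ and all $h,h'\in\mathcal H$.
- **(U2)** $\|\hat h-\eta\|^2\le C\rho(M)^2$ whenever $\eta\in\mathcal H$.

*Lower bounds.* Let $N\ge2$, $m\ge4$, $\log N\le\sqrt m$ and $M=m/\log N$. For each item below there is a class of at most $N$ hypotheses such that every learner, on some model in the family, suffers the stated error with probability at least $1/4$.

- **(L1)** $\mathrm{Reg}(\hat h)\ge|f_2(a)-f_2(a')|\,\rho(M)/C$. Here the loss and the predictions $a,a'$ are arbitrary, and the hypotheses take values in $\{a,a'\}$.
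- **(L2)** $\|\hat h-\eta\|^2\ge\rho(M)^2/C$, with $\eta\in\mathcal H$.

Thus $\rho$ is the non-realizable rate for every loss with non-constant $f_2$, including unbounded losses. Its square is the realizable rate for the square loss, and for the log loss with bounded logits.

## 3 Bag-level Estimators and Their Limits

The basic task is to estimate $\mathbb E[f(x)\phi(y)]$. For binary labels, $\phi(y)=y$ suffices. Let $\bar f,\bar\phi$ be the averages of $f,\phi$ over one bag, and let $\bar f',\bar\phi'$ be their averages over another. Define
$$U(f,\phi)=\bar f\,\bar\phi'+\tfrac k2(\bar f-\bar f')(\bar\phi-\bar\phi').$$
This is the covariance estimator of Applebaum et al., with the second bag supplying the centering. Proofs are in Appendices B and C.

**Lemma 3.1.** *In every bag model,*
$$\mathbb E\,U(f,\phi)=\mathbb E[f\phi]+(k-1)\,\mathrm{Cov}(\mathbb E_\omega f,\mathbb E_\omega\phi).\tag{3}$$
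*Suppose the model is binary and $\varepsilon$-homogeneous on average, $\tau\le1$, and $\|f\|\le1$. If $m\ge C\log(1/\delta)$, then with probability at least $1-\delta$ the MoM of $U(f,y)$ over disjoint pairs of bags is within $C(\sqrt{\log(1/\delta)/m}+\tau)$ of $\mathbb E[fy]$.*

The variance still causes no trouble, but the bias is proportional to $k$. To see whether any method can avoid it, we use the following instances.

Let $\mathcal X=\{\pm1\}^d$, and encode $2d$ classes by the vectors $\tilde y\in\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$. For $d=1$ this is $\tilde y=2y-1$. Let $Q$ be the uniform distribution on pairs $(x,\tilde y)$. A *mirror pair of strength $\theta$* consists of two bag models whose populations have densities $1+\theta\,x\cdot\tilde y$ and $1-\theta\,x\cdot\tilde y$ with respect to $Q$.

**Lemma 3.2.** *For $d=1$, there are mirror pairs whose two models generate bags with exactly the same law, and which are*

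*(a) $\varepsilon$-homogeneous on average, with strength at least $\min\{1,\tau\}/90$;*

*(b) uniformly $\varepsilon$-homogeneous, with strength at least $\min\{\varepsilon,\tau\}/400$.*

**Theorem 3.3.** *The binary models that are $\varepsilon$-homogeneous on average have minimax rate*
$$\rho(M)=\min\{1,\ M^{-1/2}+k\varepsilon^2\}.$$

### 3.1 The High-Order Bisection Algorithm

When $k\gg1/\varepsilon$, the obstruction in Lemma 3.2(b) is much smaller than the bias in (3). Under uniform homogeneity, this gap can be closed.

Let $\tilde f,\tilde\phi$ be approximately centered versions of $f,\phi$, and let $t$ be a guess for $\mathbb E[\tilde f\tilde\phi]$. For a single bag, consider
$$W(\zeta)=(1+t\zeta^2)^{-k}\prod_{i=1}^k\big(1+\zeta\tilde f(x_i)\big)\prod_{i=1}^k\big(1+\zeta\tilde\phi(y_i)\big)=\sum_{l\ge0}W_l\,\zeta^l.$$
This function is observable, because the second product depends only on the histogram. Its conditional mean is
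$$\mathbb E_\omega W(\zeta)=(1+\Delta_\omega(\zeta))^k,\qquad\Delta_\omega(\zeta)=\frac{\zeta\,\mathbb E_\omega[\tilde f+\tilde\phi]+\zeta^2\big(\mathbb E_\omega[\tilde f\tilde\phi]-t\big)}{1+t\zeta^2}.\tag{4}$$
The campaign's effect on the marginals enters linearly in $\zeta$, whereas the error of the guess enters quadratically. For large enough $\zeta$, that error therefore determines the sign of $\Delta_\omega$ in every campaign at once. We truncate the series to control the variance.

> **Algorithm 1: High-order bisection.**
>
> **Input:** functions $f,\phi$, accuracy $r$, and $\varepsilon>0$.
>
> - Replace $f$ by $f\,\mathbf 1\{|f|\le1/\varepsilon\}$. From bag averages, compute MoM estimates $\hat\mu,\hat p$ of $\mathbb Ef,\mathbb E\phi$, clipped to $[-1,1]$.
> - Set $\tilde f=f-\hat\mu$, $\tilde\phi=\phi-\hat p$, $t=0$, $w=1/2$ and $L=\lceil C\tau/r\rceil$.
> - **While** $w\ge r$:
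>   - Set $\zeta_0=8\varepsilon/\sqrt{wr}$. On fresh bags, compute the MoM of $T=\sum_{l\le L}W_l\zeta_0^l$.
>   - If it exceeds $1$, set $t\leftarrow t+3w$. Otherwise set $t\leftarrow t-3w$.
>   - Set $w\leftarrow5w/8$.
>
> **Output:** $t+\hat\mu\hat p$.

**Lemma 3.4.** *Let the model be uniformly $\varepsilon$-homogeneous, with any number of classes. Suppose $\|f\|,\|\phi\|\le1$ and $|\phi|\le K$, where $K\ge1$. Let $64K\varepsilon\le r\le\min\{1/2,\tau\}$. Given $(K/r)^{C\tau/r}\log(1/\delta)$ bags, Algorithm 1 estimates $\mathbb E[f\phi]$ within $9r$, with probability at least $1-\delta$.*

The next lemma shows that the exponent $\tau/r$ is necessary.

**Lemma 3.5.** *There is an absolute constant $\theta_0>0$ with the following property. Let $0<\varepsilon^2\le\theta\le\theta_0$ and $L=\lfloor\tau/(400\theta)\rfloor$. Suppose $1\le d\le L$ and $\sqrt d\,(\varepsilon+\theta)\le1/2$. Then there is a uniformly $\varepsilon$-homogeneous mirror pair of strength $\theta$ whose two bag laws are within total variation distance $\theta^L$.*

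Let $\psi(u)=u\log(e/u)$ for $0\le u\le1$, with $\psi(0)=0$, and let $\psi(u)=1$ for $u>1$.

**Theorem 3.6.** *The uniformly $\varepsilon$-homogeneous binary models have minimax rate*
$$\rho(M)=\min\Big\{1,\ M^{-1/2}+\min\{\varepsilon,k\varepsilon^2\}+\psi\Big(\frac{k\varepsilon^2}{\log M}\Big)\Big\}.$$

In both theorems, (L1) holds even if the label is one deterministic function of the features, shared by all campaigns (Appendix B.6).

**Example 3.7.** If $k\le1/\varepsilon$, the two theorems give the same rate, so the covariance estimator is optimal under either assumption.

Now take $\varepsilon=k^{-1/2}$, which is about $0.022$ for the largest bags in the experiments of Applebaum et al. Under average homogeneity, the regret stays bounded away from zero however many bags are collected. Under uniform homogeneity, the minimax regret for two hypotheses is of order $k^{-1/2}+\log\log m/\log m$. With $\varepsilon=0$, it is of order $m^{-1/2}$.

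### 3.2 The Multi-Class Case

Suppose there are $c\ge2$ classes and each bag reveals its full histogram. Assume that $|\ell(h(x),y)-\ell(h'(x),y)|\le1$ for all $h,h',x,y$. For a target regret $\beta$, set
$$\lambda=k\varepsilon^2/\beta,\qquad\kappa=\min\{\lambda,\sqrt c\}.$$

**Theorem 3.8.** *There is an absolute constant $C$ such that the following holds for uniformly $\varepsilon$-homogeneous models, whenever $\lambda\ge C$ and $C\kappa^2\varepsilon\le\beta\le1/C$.*

*(a) Regret at most $\beta$ can be achieved with probability at least $1-\delta$ from*
$$c^C\,(\kappa/\beta)^{C\kappa\lambda}\,\log(|\mathcal H|/\delta)\quad\text{bags.}$$

*(b) For the cross-entropy loss there is a class of two hypotheses, with loss differences bounded as above, on which every learner that uses at most $(\kappa/\beta)^{\kappa\lambda/C}$ bags has regret above $\beta$ with probability at least $1/4$, for some model.*

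The exponent is of order $\lambda$ for two classes. It grows like $\lambda\sqrt c$ as classes are added, and saturates at $\lambda^2$. The conditions can be met for any $c$, any small $\beta$ and any large $\lambda$, by taking $k$ large with $k\varepsilon^2$ fixed.

## 4 Conclusions and Limitations

The bag-size-free guarantee extends to heterogeneous bags exactly as long as $k\varepsilon^2$ is at most of the order of the target regret. Beyond that point, learning is impossible or exponentially expensive, and the number of classes matters.

The hardness depends on seeing one bag per campaign. If the two bags in $U(f,y)$ share a campaign, the terms $a$ and $b$ in Appendix B.1 vanish. The estimator is then unbiased, with bounded variance, for any amount of heterogeneity. This supports the per-chunk centering that Applebaum et al. use in their online experiment.

We assume equal bag sizes, known $\varepsilon$, and learners that output a member of $\mathcal H$. The binary lower bounds are stated for $\log|\mathcal H|\le\sqrt m$. The multi-class bounds leave a prefactor $c^C$ and do not cover $\beta<C\kappa^2\varepsilon$. Constants are not optimized, and we report no experiments.

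## A Related Work

Scott and Zhang (2020) assume that bags share their class-conditional feature laws. Ma et al. (2026) assume that bags share the law of the label given the features. They fit a classifier by matching factorial moments of the counts. The coefficients $W_l$ involve the same moments, which we use to remove confounding without fitting a model of the labels.

In ecological inference, differences between groups are known to prevent identification (Jiang et al., 2018; Kuriwaki and McCartan, 2026). Equation (3) is a form of the aggregation bias studied there. Our results quantify what any method can recover from exact counts when those differences are small.

Kotekal (2024) showed that the minimax squared error for a Gaussian variance, with bounded unknown means, is of order $(\log\log n/\log n)^2$. Example 3.7 contains the LLP analogue. Hiding variance in moment-matched means appears in Wang et al. (2008), and Wu and Yang (2020) use Gauss quadrature for related lower bounds. We use both ideas.

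Gaussian bounds do not transfer directly, because the error of a normal approximation would swamp the exponentially small distance in Lemma 3.5. We instead use the identity (7) below, which is exact for every $k$ and $d$ and leads to Student moments in place of Gaussian ones. The term $\min\{\varepsilon,\tau\}$ has a different origin: the feature–label correlation itself varies between bags.

The circle average in Appendix B.3 is in the spirit of Ásgeirsson's (1937) mean value theorem. The tournament in Appendix B.6 follows Lugosi and Mendelson (2020). The low-rank splitting in Appendix C follows an idea of Frieze and Kannan (1999).

## B Proofs of the Lemmas and of the Binary Theorems

### B.1 Proof of Lemma 3.1

We have $\mathbb EU=\mathbb Ef\,\mathbb E\phi+k\,\mathrm{Cov}(\bar f,\bar\phi)$. For distinct examples in one bag, $\mathrm{Cov}(f(x_i),\phi(y_j))=\mathrm{Cov}(\mathbb E_\omega f,\mathbb E_\omega\phi)$. This gives (3). Under the hypotheses of the second claim, (2) bounds the bias by $\tau$.

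Let $\omega,\omega'$ be the campaigns of the two bags. Put $a=\mathbb E_\omega f-\mathbb E_{\omega'}f$ and $b=\mathbb E_\omega y-\mathbb E_{\omega'}y$. By (2), $|a|,|b|\le\chi_\omega+\chi_{\omega'}$. Write $\bar f-\bar f'=A+a$ and $\bar y-\bar y'=B+b$, so that
$$U=\bar f\,\bar y'+\tfrac k2(AB+aB+ab+Ab).$$
The first term has second moment at most $1$.

Given the campaigns, $kA=\sum_{i\le2k}A_i$ and $kB=\sum_{i\le2k}B_i$, where the pairs $(A_i,B_i)$ are independent and centered, and $|B_i|\le1$. Expanding the product, its conditional second moment satisfies
$$\mathbb E[(kA)^2(kB)^2]\le2k\sum_i\mathbb EA_i^2+2\Big(\sum_i\mathbb E|A_i|\Big)^2\le6k\sum_i\mathbb EA_i^2.$$
Averaging over the campaigns gives $\mathbb E(kAB)^2\le12$. Also, $\mathbb E(kaB)^2\le2k\,\mathbb Ea^2\le C\tau$ and $\mathbb E|kab|\le C\tau$.

For the last term, let $g_\omega=d\mathcal D_\omega/d\mathcal D$. In each bag, split $f$ according to whether that bag's density exceeds $2$. We have
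$$\mathbb E_\omega[f^2\mathbf 1\{g_\omega\le2\}]\le2,\qquad\mathbb E_\omega[|f|\mathbf 1\{g_\omega>2\}]\le2\,\mathbb E[|f|\,|g_\omega-1|]\le2\chi_\omega.$$
Accordingly $A=A'+A''$, with $\mathbb E[A'^2\mid\omega,\omega']\le4/k$ and $\mathbb E[|A''|\mid\omega,\omega']\le4(\chi_\omega+\chi_{\omega'})$. Hence $\mathbb E(kA'b)^2\le C\tau$ and $\mathbb E|kA''b|\le C\tau$.

Apply (1) with $V_2=\frac k2(ab+A''b)$. ∎

### B.2 Generating polynomials

Consider a bag model whose campaigns have densities $1+\mu\cdot x+\nu\cdot\tilde y+\vartheta\,x\cdot\tilde y$ with respect to $Q$, where $(\mu,\nu,\vartheta)$ is random.

Observing a histogram is equivalent to observing the labels in uniformly random order. Let $\Lambda$ be the density of this observation with respect to $Q^k$. Under $Q$, the vectors $x$ and $\tilde y$ are independent and centered, with identity covariance. Therefore
$$G(u,v):=\mathbb E_{Q^k}\Big[\Lambda\prod_{i=1}^k(1+u\cdot x_i)(1+v\cdot\tilde y_i)\Big]=\mathbb E(1+\mu\cdot u+\nu\cdot v+\vartheta\,u\cdot v)^k.$$

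Take two such models, with densities $\Lambda,\Lambda'$ and polynomials $G,G'$. Let $G_{ab}$ be the part of $G-G'$ of degree $a$ in $u$ and degree $b$ in $v$. Write $G_{ab}=\langle T_{ab},u^{\otimes a}\otimes v^{\otimes b}\rangle$, where the tensor $T_{ab}$ is symmetric within each group of indices. We claim that
$$\|\Lambda-\Lambda'\|_{L^2(Q^k)}^2=\sum_{a,b\le k}\frac{|T_{ab}|^2}{\binom ka\binom kb}.\tag{5}$$

Indeed, $\Lambda-\Lambda'$ is affine in each $x_i$ and each $\tilde y_j$, and it is symmetric in the features and in the labels separately. So it equals
$$\sum_{I,J\subseteq[k]}\Big\langle S_{|I|,|J|},\ \bigotimes_{i\in I}x_i\otimes\bigotimes_{j\in J}\tilde y_j\Big\rangle$$
for tensors $S_{ab}$ with the same symmetry. The summands are orthogonal, with squared norms $|S_{|I|,|J|}|^2$. The definition of $G$ gives $T_{ab}=\binom ka\binom kbS_{ab}$, which proves (5).

For $u$ uniform on the unit sphere of $\mathbb C^d$, the monomials $u^\alpha$ are orthogonal, and $\mathbb E|u^\alpha|^2=(d-1)!\,\alpha!/(d-1+a)!$ when $u^\alpha$ has degree $a$ (Rudin, 1980, §1.4). For independent such $u,v$, it follows that
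$$|T_{ab}|^2=\tbinom{d+a-1}a\tbinom{d+b-1}b\,\mathbb E|G_{ab}(u,v)|^2\le2^{2d+a+b}\sup_{|u|=|v|=1}|G_{ab}(u,v)|^2.\tag{6}$$

Our mirror pairs rest on the identity
$$(1-\gamma\,u\cdot v)^2+\gamma|u+v|^2=1+\gamma|u|^2+\gamma|v|^2+\gamma^2(u\cdot v)^2\qquad(u,v\in\mathbb R^d),\tag{7}$$
whose right side is even in $v$.

Given a random $(\xi,\vartheta)\in\mathbb R^d\times\mathbb R$ with $\mathbb E\xi=0$ and $\mathbb E\vartheta=\theta\ge0$, we use the two models with parameters $(\xi,\xi,-\vartheta)$ and $(\xi,-\xi,\vartheta)$. Their generating polynomials are
$$G_-(u,v)=\mathbb E\big(1-\vartheta\,u\cdot v+\xi\cdot(u+v)\big)^k,\qquad G_+(u,v)=G_-(u,-v).$$
If $\sqrt d\,(2|\xi|+|\vartheta|)\le1$, the densities are nonnegative, and the models form a mirror pair of strength $\theta$. If also $\sqrt d\,\theta\le1/2$, the population densities are at least $1/2$, so in both models
$$\chi_\omega^2\le4|\xi|^2+2d(\vartheta-\theta)^2.\tag{8}$$

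### B.3 Proof of Lemma 3.2

Fix $0<a\le1/2$ and $\gamma\ge0$. Let $I_j=\frac1{2\pi}\int_0^{2\pi}(1+a\cos s)^j\,ds$. Draw an angle $s$ with density proportional to $(1+a\cos s)^k$, and set
$$\xi=\frac{a\sqrt\gamma\,\sin s}{1+a\cos s},\qquad\vartheta=\frac{a\gamma\cos s}{1+a\cos s}.$$
Then $\mathbb E\xi=0$ and $\theta=\gamma(1-I_{k-1}/I_k)$. Moreover,
$$G_-(u,v)=\frac1{2\pi I_k}\int_0^{2\pi}\Big(1+a(1-\gamma uv)\cos s+a\sqrt\gamma\,(u+v)\sin s\Big)^k ds.$$
By rotation invariance, the integral depends on real $u,v$ only through $(1-\gamma uv)^2+\gamma(u+v)^2$. So $G_+=G_-$ by (7), and the bag laws coincide by (5). It remains to choose $a$ and $\gamma$.

*Part (a).* Take $a=1/2$ and $\gamma=\min\{1,\tau\}/10$. Then $|\xi|\le\sqrt\gamma$ and $|\vartheta|\le\gamma$, so the densities are valid and (8) applies. The sequence $I_j$ is log-convex by Cauchy–Schwarz. Hence $I_k/I_{k-1}\ge I_2/I_1=9/8$, and $\theta\ge\gamma/9$.

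Since $G_-$ is even in $v$, its $uv$ coefficient vanishes. This says that $\mathbb E\xi^2=\theta/(k-1)\le2\gamma/k$.

Next, the function
$$(1-\cos s)^2-3\sin^2s=-2(1-\cos s)(1+2\cos s)$$
has integral zero. It is nonpositive where $\cos s\ge-1/2$ and nonnegative elsewhere. Its integral against $(1+a\cos s)^{k-2}$, which is nondecreasing in $\cos s$, is therefore nonpositive. Because
$$\vartheta(0)-\vartheta(s)=\frac{a\gamma(1-\cos s)}{(1+a)(1+a\cos s)},$$
we get $\mathrm{Var}(\vartheta)\le\mathbb E(\vartheta(0)-\vartheta)^2\le3\gamma\,\mathbb E\xi^2$. Now (8) gives $\mathbb E\chi_\omega^2\le10\gamma/k\le\varepsilon^2$.

*Part (b).* Take $a=1/k$ and $\gamma=kb$, where $b=\min\{\varepsilon,\tau\}/32$. Then $\xi^2\le4b/k\le1/8$ and $|\vartheta|\le2b\le1/16$, so the densities are valid. By (8), $\chi_\omega^2\le16b/k+32b^2\le\varepsilon^2$.

We have $I_k\le e$. Every term in the binomial expansion of $I_j$ is nonnegative and nondecreasing in $j$. The quadratic term alone gives $I_k-I_{k-1}\ge(k-1)a^2/2\ge1/(4k)$. Thus $\theta\ge b/(4e)\ge\min\{\varepsilon,\tau\}/400$. ∎

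### B.4 Proof of Lemma 3.4

In this proof, put $\lambda=\tau/r\ge1$.

*Truncation and centering.* Truncating $f$ changes $\mathbb E[f\phi]$ by at most $K\varepsilon$. Afterwards, (2) gives $\mathbb E_\omega f^2\le1+\varepsilon\|f^2\|\le2$.

The bag averages of $f$ and $\phi$ have variance at most $1/k+\varepsilon^2=\varepsilon^2(1+1/\tau)$. By (1), $(C/r)\log(1/\delta)$ bags make both $\hat\mu$ and $\hat p$ accurate to within $\varepsilon$, with probability at least $1-\delta/2$. Condition on such estimates.

Let $\theta=\mathbb E[\tilde f\tilde\phi]$ and $\theta_\omega=\mathbb E_\omega[\tilde f\tilde\phi]$. Then $|\mathbb E[f\phi]-\theta-\hat\mu\hat p|\le2\varepsilon$ and $|\theta|\le4$. Almost surely,
$$|\mathbb E_\omega[\tilde f+\tilde\phi]|\le4\varepsilon,\qquad|\theta_\omega-\theta|\le4K\varepsilon\le r,\qquad\mathbb E_\omega\tilde f^2\le6,\qquad|\tilde\phi|\le2K.\tag{9}$$

We show that the loop preserves the invariant $|\theta-t|\le8w$, which holds at the start. The intervals $[t-8w,t+8w]$ are nested, so $|t|\le4$ throughout.

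*Signal.* For complex $|\zeta|\le2\zeta_0\le1/4$, we have $|t\zeta^2|\le1/4$. By (4), (9) and the invariant,
$$|\Delta_\omega(\zeta)|\le\tfrac43(8\varepsilon\zeta_0+36w\zeta_0^2)\le3200\,\varepsilon^2/r<1.\tag{10}$$
The last step uses $\varepsilon\le r/64$.

At $\zeta_0$, the linear term in the numerator of $\Delta_\omega$ has size at most $4\varepsilon\zeta_0\le32\varepsilon^2/r$. If $|\theta-t|\ge2w$, the quadratic term has the sign of $\theta-t$ and size at least $w\zeta_0^2=64\varepsilon^2/r$. Consequently,
$$\theta\ge t+2w\ \Longrightarrow\ \mathbb EW(\zeta_0)\ge(1+\varepsilon^2/r)^k\ge2,$$
$$\theta\le t-2w\ \Longrightarrow\ \mathbb EW(\zeta_0)\le(1-\varepsilon^2/r)^k\le1/e.$$

*Bias.* By (10), $|\mathbb EW(\zeta)|\le e^{C\lambda}$ on the circle $|\zeta|=2\zeta_0$. Cauchy's estimate gives $|\mathbb EW_l|\,\zeta_0^l\le e^{C\lambda}2^{-l}$. So $|\mathbb ET-\mathbb EW(\zeta_0)|\le1/4$, if the constant in $L$ is large enough.

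*Variance.* Let $|\zeta|=\zeta_1:=\varepsilon/(K\sqrt r)$, which is at most $\zeta_0$. Write $(1+\zeta\tilde f)(1+\zeta\tilde\phi)=1+Z$. By (9),
$$\mathbb E_\omega|1+Z|^2\le1+2|\mathbb E_\omega Z|+\mathbb E_\omega|Z|^2\le1+C(\varepsilon\zeta_1+K^2\zeta_1^2)\le1+C\varepsilon^2/r.$$
Also $|1+t\zeta^2|^{-2k}\le e^{C\lambda}$. Hence $\mathbb E|W(\zeta)|^2\le e^{C\lambda}$ on this circle, and Parseval's identity gives $\mathbb EW_l^2\le e^{C\lambda}\zeta_1^{-2l}$. Since $\zeta_0/\zeta_1\le8K/\sqrt r$ and $K/r\ge2$,
$$(\mathbb ET^2)^{1/2}\le e^{C\lambda}(L+1)(8K/\sqrt r)^L\le(K/r)^{C\lambda}.$$

*Bisection.* There are $O(\log(1/r))$ rounds. By (1), the stated number of bags suffices to estimate $\mathbb ET$ within $1/4$ in every round, with total failure probability at most $\delta/2$.

An estimate above $1$ then rules out $\theta\le t-2w$, and an estimate of at most $1$ rules out $\theta\ge t+2w$. In either case the update preserves the invariant. The final error is at most $8r+2\varepsilon+K\varepsilon\le9r$. ∎

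### B.5 Proof of Lemma 3.5

The hypotheses give $d\le L\le k/400$. We use the construction of Appendix B.2 with constant $\vartheta=\theta$.

*Student moments.* Let $S=Z/\sqrt V$, where $Z\sim N(0,I_d)$ and $V$ is an independent chi-squared variable with $k+1$ degrees of freedom. For $b\in\mathbb R^d$ and $2j\le k$,
$$\binom k{2j}\mathbb E(b\cdot S)^{2j}=\binom k{2j}\frac{(2j-1)!!\;|b|^{2j}}{(k-1)(k-3)\cdots(k-2j+1)}=\binom{k/2}j|b|^{2j}.\tag{11}$$
The direction of $S$ is uniform and independent of $|S|^2$. The density of $|S|^2$ is proportional to $g(R)=R^{d/2-1}(1+R)^{-(k+d+1)/2}$ on $(0,\infty)$.

This density has finite moments up to order $2L$. Let $P$ be its orthogonal polynomial of degree $L$. By Gauss quadrature (Szegő, 1975, §§3.3–3.4), $P$ has $L$ simple positive zeros, and some random variable $R'$ supported on them has the same moments as $|S|^2$ up to order $2L-1$. Let $\xi$ be $\sqrt{\theta R'}$ times an independent uniform unit vector.

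*The zeros are at most $100L/k$.* Put $A=R(1+R)$ and $B=((k-1)R-d)/2$, so that $(Ag)'=-Bg$. Consider the operator
$$p\mapsto Ap''-Bp'=(Agp')'/g.$$
It does not increase degrees. It is symmetric in $L^2(g)$ on polynomials of degree at most $L$, because the boundary terms vanish when $4L<k+1$. So $P$ is an eigenfunction. Comparing leading coefficients,
$$AP''-BP'+\gamma P=0,\qquad\gamma=L(k-1)/2-L(L-1)\le Lk/2.$$

To the right of the largest zero $R_0$, the function $q=P'/P$ is decreasing. Hence $P''/P\le q^2$ there, and $Aq^2-Bq+\gamma\ge0$.

The function $2Aq-B$ tends to $+\infty$ as $R\downarrow R_0$. It tends to $-\infty$ as $R\to\infty$, since $q\sim L/R$. It therefore vanishes at some $R>R_0$, and at that point
$$B^2\le4A\gamma\le2Lk\,R(1+R).$$
Suppose this $R$ exceeds $100L/k$. Then $B\ge0.49\,kR$, so the last display gives $R/(1+R)\le9L/k$. But $R>100L/k$ and $100L/k\le1$ give $R/(1+R)\ge50L/k$, a contradiction.

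Thus $|\xi|^2\le100\theta L/k\le\varepsilon^2/4$. The densities are valid, and (8) gives $\chi_\omega\le\varepsilon$.

*Low degrees cancel.* The odd moments of $\xi$ vanish. By (11) and the choice of $R'$, the following holds as power series at the origin, up to terms of total degree at least $4L$:
$$G_-(u,v)\equiv\sum_{j<2L}\binom{k/2}j(1-\theta\,u\cdot v)^{k-2j}\big(\theta|u+v|^2\big)^j\equiv\big((1-\theta\,u\cdot v)^2+\theta|u+v|^2\big)^{k/2}.$$
The right side is even in $v$ by (7). So the parts $G_{ab}$ of $G_+-G_-$ vanish for $a+b<4L$.

*High degrees are small.* Let $n=a+b\ge4L$, and let $u,v$ be complex unit vectors. Apply Cauchy's estimate to $(s,t)\mapsto(G_+-G_-)(su,tv)$ on $|s|=|t|=\zeta:=\sqrt{n/(k\theta)}$. This gives
$$|G_{ab}(u,v)|\le2\zeta^{-n}\Big(1+20\zeta\sqrt{\theta L/k}+\theta\zeta^2\Big)^k\le2e^{11n}(k\theta/n)^{n/2}.$$
Also, $\binom ka\binom kb\ge(k/n)^n$. By (5), (6) and $d\le L$, the bag densities $\Lambda_\pm$ satisfy
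$$\|\Lambda_+-\Lambda_-\|^2_{L^2(Q^k)}\le\sum_{n\ge4L}(n+1)\,4^d(C\theta)^n\le\theta^{2L},$$
provided $\theta_0$ is small enough. The total variation distance is at most the $L^2$ distance. ∎

### B.6 Proofs of Theorems 3.3 and 3.6

**Upper bounds.** If $\rho(M)$ exceeds a small absolute constant, any hypothesis satisfies (U1) and (U2). Otherwise $M$ is large, and dividing it by a constant changes $\rho$ by at most a constant factor. So we may split the sample and take union bounds over pairs of hypotheses.

We first show that $\mathbb E[fy]$ can be estimated within $C\rho$ whenever $\|f\|\le1$. Under average homogeneity, this is Lemma 3.1.

Under uniform homogeneity, put $r=C_1\rho\le1/2$, with $C_1$ a large constant. If $\tau\le r$, use Lemma 3.1 again. If $\tau>r$, then $r\ge C_1\min\{\varepsilon,\tau\}$ forces $r\ge C_1\varepsilon$. With $u=\tau/\log M<1$, we also have $r\ge C_1u\log(e/u)\ge u$. Hence
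$$\frac\tau r\log\frac1r\le\frac{\tau\log(e/u)}{C_1u\log(e/u)}=\frac{\log M}{C_1}.$$
So there are enough bags for Lemma 3.4 with $K=1$.

For (U1), fix $h_0\in\mathcal H$. Each difference $\mathcal L(h)-\mathcal L(h_0)$ has the form $\mathbb E[g(x)]+\mathbb E[f(x)y]$, with $\|f\|,\|g\|\le\sigma$. Estimate the first term by (1) and the second as above. The hypothesis with the smallest estimate has regret at most $C\sigma\rho$.

For (U2), consider a pair $h,h'$, and put $f=h'-h\in[-1,1]$. Take one feature from each bag in the first half of the sample. Bernstein's inequality for the empirical mean of $f^2$ yields a number $\hat\sigma$ with $\|f\|\le\hat\sigma\le C(\|f\|+\rho)$.

On the second half, estimate $\mathbb E[(2y-h-h')f]$ within $C\hat\sigma\rho$. This quantity equals $\|f\|^2$ if $h'=\eta$, and $-\|f\|^2$ if $h=\eta$. For each pair with $\hat\sigma>C_2\rho$, eliminate $h$ if the estimate is positive, and $h'$ otherwise.

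For large $C_2$, such pairs have estimation error below $\|f\|^2$. So $\eta$ survives, and it eliminates every opponent it meets. Every survivor is therefore within $C_2\rho$ of $\eta$.

**Lower bounds.** Let $x$ be uniform on $\{\pm1\}^n$, and let $\mathcal G=\{\pm x_1,\dots,\pm x_n\}$. Suppose that $\eta=(1+\theta g^\star)/2$ for an unknown $g^\star\in\mathcal G$. Mirror pairs with $d=1$ are the case $n=1$.

For (L1), assume $f_2(a)\le f_2(a')$. Let $h_g$ predict $a$ where $g=1$, and $a'$ elsewhere. Up to an additive constant,
$$\mathcal L(h_g)=-\tfrac\theta4\,|f_2(a)-f_2(a')|\;\mathbb E[gg^\star],$$
and $\mathbb E[gg^\star]\le0$ for $g\ne g^\star$. For (L2), take $h_g=(1+\theta g)/2$, so that $\|h_g-\eta\|^2\ge\theta^2/2$ for $g\ne g^\star$.

It thus suffices, for each term of $\rho$, to give instances with $\theta$ at least of that order on which every learner misidentifies $g^\star$ with probability above $1/4$.

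*The term $M^{-1/2}$.* Use i.i.d. examples, $n=\lfloor N/2\rfloor$ and $\theta^2=\log(2n)/(20m)$. The irrelevant coordinates are independent of everything else. Apply (5) to $(1\pm\theta uv)^k$ and $1$. It shows that the $\chi^2$-divergence of one bag from the model with $\theta=0$ is $\sum_{j=1}^k\theta^{2j}\le2\theta^2$.

Let $q_g$ be the probability that the learner outputs $g$ when $\theta=0$. By Cauchy–Schwarz, its average success probability is at most
$$\frac1{2n}\sum_ge^{m\theta^2}\sqrt{q_g}\le(2n)^{-0.45}<3/4.$$

*The terms $\min\{1,\tau\}$ and $\min\{\varepsilon,\tau\}$.* By Lemma 3.2, the average error probability is $1/2$. This completes Theorem 3.3.

*The term involving $\psi$.* Put $u=\tau/\log m$ and $\theta=\psi(u)/C_3$, with $C_3$ a large constant. Since $\log M\ge\frac12\log m$ and $\psi$ is concave and nondecreasing, $\psi(\tau/\log M)\le2\psi(u)$.

We may assume $\theta>m^{-1/2}$ and $\theta>\min\{\varepsilon,\tau\}\ge\varepsilon^2$, since otherwise an earlier term dominates. We claim that
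$$\frac\tau\theta\log\frac1\theta\ge\frac{C_3}2\log m.$$
For $u\ge1$ this is immediate. For $u<1$, the bound $\psi(u)\le2\sqrt u$ gives $\log(1/\theta)\ge\frac12\log(e/u)$, and the claim follows.

Since $\log(1/\theta)<\frac12\log m$, the claim gives $\tau/\theta\ge C_3$. So Lemma 3.5 applies with $d=1$ and $L\ge\tau/(800\theta)$. The two laws of $m$ bags are within total variation distance $m\theta^L\le m^{1-C_3/1600}\le1/4$. The average error probability is therefore at least $3/8$. ∎

**A shared labeling function.** In the instances for (L1), choose a uniformly random half $A$ of $\{1,\dots,2J\}$. Append to each feature a tag, uniform in $A$ if $y=1$ and uniform in its complement otherwise. The hypotheses ignore the tag. The label is now the same function of the features in all campaigns, and $\chi_\omega$ is unchanged.

Tags collide with probability at most $(mk)^2/J$. Given no collision, and averaging over $A$, they form a uniform sequence of distinct elements, whatever the labels are. For large $J$, the error probability thus stays above $1/4$ for some $A$.

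## C The Multi-class Case

### C.1 Proof of Theorem 3.8(a)

Fix $h_0$, and let $F(x,y)=\ell(h(x),y)-\ell(h_0(x),y)$. We estimate $\mathbb EF$ within $C\beta$. Rescaling $\beta$ by a constant, taking a union bound over $h$, and minimizing the estimates then proves the claim. Each step below uses fresh bags.

*A spectral decomposition.* By Hoeffding's inequality, $c^C\log(1/\delta)$ bags give an average normalized histogram $\hat p$ with $|\hat p_j-\mathbb P(y=j)|\le1/c$ for all $j$. The probability vector $q_j=(\hat p_j+1/c)/2$ then satisfies $q_j\ge\mathbb P(y=j)/2$ and $q_j\ge1/(2c)$.

Let $\mathbf F(x)=(\sqrt{q_j}\,F(x,j))_j$, so that $|\mathbf F|\le1$. Take one feature from each of $c^C\log(1/\delta)$ further bags. By Hoeffding's inequality applied to each entry, the empirical matrix $\hat\Gamma=\hat{\mathbb E}[\mathbf F\mathbf F^\top]$ is within $1/c\le\kappa^{-2}$ of $\mathbb E[\mathbf F\mathbf F^\top]$ in operator norm.

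Let $v_i$ be an orthonormal eigenbasis of $\hat\Gamma$, with eigenvalues $s_i^2$. Then $\sum_is_i^2\le1$. Define $g_i=v_i\cdot\mathbf F$ and $\phi_i(j)=v_{ij}/\sqrt{q_j}$. We have $F=\sum_ig_i\phi_i$, and
$$|g_i|\le1,\qquad\|g_i\|\le s_i+1/\kappa,\qquad\|\phi_i\|\le\sqrt2,\qquad|\phi_i|\le\min\{\sqrt{2c},\,1/s_i\}.$$
The bound $1/s_i$ follows from the eigenvector equation $s_i^2\phi_i(j)=\hat{\mathbb E}[F(x,j)g_i(x)]$ and from $\hat{\mathbb E}g_i^2=s_i^2$.

If $\kappa=\sqrt c$, call every index *heavy*. Otherwise, call $i$ heavy if $s_i\ge1/\kappa$, and *light* if not.

*Heavy indices.* There are at most $\kappa^2$ of them, and each satisfies $|\phi_i|\le\sqrt2\,\kappa$. By Cauchy–Schwarz, $\sum_{\text{heavy}}(s_i+1/\kappa)\le2\kappa$.

Apply Lemma 3.4 to $g_i/(s_i+1/\kappa)$ and $\phi_i/\sqrt2$, with $K=\kappa$, $r=\beta/\kappa$ and confidence parameter $\delta/(4c)$. Its hypotheses follow from $\beta\ge C\kappa^2\varepsilon$ and $\lambda\ge1$. The total error is at most $C\kappa r=C\beta$. The cost is at most $c^C(\kappa/\beta)^{C\kappa\lambda}\log(1/\delta)$ bags.

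*Light indices.* These exist only if $\kappa=\lambda<\sqrt c$. For them we use $U=\sum_{\text{light}}U(g_i,\phi_i)$. Every unit vector $\alpha$ supported on the light indices satisfies
$$\Big\|\sum_i\alpha_ig_i\Big\|^2\le2/\kappa^2,\qquad\Big\|\sum_i\alpha_i\phi_i\Big\|^2\le2.$$
By (2), the vectors $(\mathbb E_\omega g_i-\mathbb Eg_i)_{\text{light}}$ and $(\mathbb E_\omega\phi_i-\mathbb E\phi_i)_{\text{light}}$ therefore have lengths at most $\sqrt2\,\varepsilon/\kappa$ and $\sqrt2\,\varepsilon$. By (3), the bias of $U$ is at most $2\tau/\kappa=2\beta$.

For a bounded function $g$, the $L^4$ norm of $\bar g-\bar g'$ is at most $C\|g\|_\infty(k^{-1/2}+\varepsilon)$. This follows from (2) and the fourth moment of a sum of independent centered variables. Since $\tau=\lambda\beta\le\sqrt c$, we get $(\mathbb EU^2)^{1/2}\le Cc^{3/2}(1+\tau)\le Cc^2$. By (1), $c^C\beta^{-2}\log(1/\delta)$ bags estimate $\mathbb EU$ within $\beta$.

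Adding the heavy and light estimates gives $\mathbb EF$ within $C\beta$. ∎

### C.2 Proof of Theorem 3.8(b)

Set $d=\max\{1,\lfloor(\kappa/800)^2\rfloor\}$ and $\theta=2\beta/\sqrt d$. Then $2d\le c$, $\kappa/1600\le\sqrt d\le\kappa$, and $\lambda\ge800\sqrt d$.

The hypotheses of Lemma 3.5 hold. Indeed, $L=\lfloor\lambda\sqrt d/800\rfloor\ge d$, we have $\varepsilon^2\le\varepsilon\le\theta\le\theta_0$, and $\sqrt d\,(\varepsilon+\theta)\le3\beta\le1/2$. Place the resulting mirror pair on $2d$ of the classes.

Let $h_\pm(x)$ assign probability
$$\frac1c\Big(1\pm\frac{x\cdot\tilde y}{3\sqrt d}\Big)$$
to each of these classes $\tilde y$, and $1/c$ to every other class. Since $x\cdot\tilde y/\sqrt d=\pm1$, the cross-entropy losses of $h_-$ and $h_+$ differ by $(\log2)\,x\cdot\tilde y/\sqrt d$ on these classes, and by zero on the others. In either model, the wrong hypothesis has regret $(\log2)\sqrt d\,\theta>\beta$.

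If $m\le\theta^{-L/2}$, the two laws of the sample are within total variation distance $\theta^{L/2}\le1/2$. On one of the two models, the learner then errs with probability at least $1/4$.

Finally, $L$ is at least a constant multiple of $\kappa\lambda$, and $1/\theta\ge\kappa/(3200\beta)\ge\sqrt{\kappa/\beta}$ for small $\beta$. Hence $\theta^{-L/2}\ge(\kappa/\beta)^{\kappa\lambda/C}$. ∎
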